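# Hidden disturbances limit uniform task-space regulation of robot manipulators

Claude

*Autonomous unpublished manuscript*

**Abstract.** A torque disturbance at the joints of a manipulator and a force disturbance at its end-effector can cancel at the target. This paper studies the limits that such hidden sinusoids place on smooth, time-invariant, finite-dimensional regulators. At a nonsingular target, convergence can be made uniform near every steady state if and only if the hidden disturbances produce no geometric stiffness. Velocity measurements do not remove this obstruction. Under a nondegeneracy condition, the largest amplitude that a controller of large bandwidth $L$ can reject uniformly from near rest is of order $L^2$, and a velocity-free controller attains this order. The condition holds for planar two-link arms whenever one frequency can act freely in both channels. Finally, if the internal models of the passivity-based regulator of Wu, Jayawardhana and Xu can generate a hidden stiffness themselves, an arbitrarily small unmodelled torque can cause an error of gain-independent size and an arbitrarily large velocity.

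## 1. Introduction

Rejection of sinusoidal disturbances is a basic requirement in precision robotics, and it is usually met with an internal model (Francis and Wonham, 1976). For nonlinear plants, the local theory treats disturbances of small amplitude (Isidori and Byrnes, 1990). Semiglobal designs treat any prescribed amplitude by raising the feedback gains (Serrani et al., 2001). For mechanical systems, passivity offers a way to dispense with an amplitude bound (Jayawardhana and Weiss, 2008). Wu, Jayawardhana and Xu (2025) took this approach in task space. Their regulator has one lossless internal model for joint torques and another for end-effector forces, and it needs no velocity measurement. As long as the arm avoids singularities, the error converges to zero for all positive gains and all amplitudes.

That result comes from LaSalle's principle and gives no settling time. It is natural to ask whether a better analysis, or a better controller, could supply one. Similar questions are familiar in adaptive control. There, convergence need not be uniform (Karafyllis and Chaillet, 2021), a limiting controller can be destabilizing (Townley, 1999), and small perturbations can cause bursts (Anderson, 1985; Tsakalis, 1997). An obstruction is easy to see when an unknown constant multiplies the state. Here the model is known, and the unknown signals are external loads with zero mean.

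Existing impossibility results have a different scope. Bin et al. (2023) rule out exact regulation that is robust to unstructured $C^0$ perturbations of the plant. Zha and Zhang (2026) give uncertain time-varying plants that defeat linear finite-dimensional internal models. Zhao et al. (2026) construct a manipulator that no scalar-gain PID controller regulates globally. Our main lower bounds concern a single, exactly known manipulator and nonlinear controllers of any order.

The mechanism is as follows. Disturbances that cancel at the target are invisible to the controller, but they still modulate the stiffness of the arm through the Hessian of its kinematics. This geometric stiffness is well known (Chen and Kao, 2000; Pashkevich et al., 2011), as is parametric resonance under periodic loads (Bolotin, 1964). The difficulty is to prove instability against every controller, since even the Mathieu equation is stable at some arbitrarily large amplitudes. We prove growth at an *imaginary* amplitude and transfer it to a real one by subharmonicity, an idea that goes back to Herman (1983) and Sorets and Spencer (1991). This gives an exact criterion for uniform settling and, under a nondegeneracy condition, the sharp order of the bandwidth that a given amplitude requires.

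Section 2 describes the model and poses two questions, which Sections 3 and 4 answer. Section 5 shows that the regulator of Wu et al. (2025) can build up a hidden load by itself. Section 6 checks the hypotheses for a two-link arm, and Section 7 concludes.

*Notation:* $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, $a^*$ is the conjugate transpose, and $\log^+=\max(\log,0)$. The smooth functions with compact support in an interval $I$ form the space $C_c^\infty(I)$.

## 2. Preliminaries

### 2.1. Manipulator and disturbance model

Let $q\in\mathbb R^n$ be the joint vector, $f(q)\in\mathbb R^n$ the end-effector position, and $J=\partial f/\partial q$. Following Wu et al. (2025), consider

$$
\begin{aligned}
\dot w&=Sw,\qquad \dot q=\xi,\qquad e=f(q)-x_d,\\
H(q)\dot\xi&=-C(q,\xi)\xi-g(q)+u+\Gamma^{\mathsf T}(q)Dw,
\end{aligned}\tag{1}
$$

where

$$
\Gamma(q)=\begin{bmatrix}I\\J(q)\end{bmatrix},\qquad D=\begin{bmatrix}D_1\\D_2\end{bmatrix}.
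$$

The disturbance consists of a joint torque $d_1=D_1w$ and an end-effector force $d_2=D_2w$.

**Assumption 2.1.**

i) The functions $f,H,C,g$ are smooth, $H$ is symmetric positive definite, $C$ is linear in $\xi$, and $\dot H-2C$ is skew-symmetric.

ii) The matrix $S$ is skew-symmetric and nonsingular.

iii) A configuration $q_*$ is given with $f(q_*)=x_d$ and $J(q_*)$ nonsingular.

We write $\tilde q=q-q_*$, and $H_*,J_*,\Gamma_*$ for values at $q_*$.

**Remark 2.1.** The exosystems of Wu et al. (2025) satisfy ii) after a change of basis. We also allow repeated eigenvalues, so that $w(0)$ can encode independent amplitudes and phases in all components of $d_1$ and $d_2$.

### 2.2. Problem formulation

Throughout, a *controller* is a smooth finite-dimensional system

$$
u=h_c(x_c,q,\xi),\qquad \dot x_c=f_c(x_c,q,\xi).\tag{2}
$$

It may use all the data in (1), and hence $e$, but it does not measure $w$. It is *velocity-free* if $h_c$ and $f_c$ do not depend on $\xi$.

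A *steady state* is a nonempty compact set $\Omega$ of closed-loop states $(w,q_*,0,x_c)$ that is invariant in both time directions. For example, the limit set of any bounded solution with $(q,\xi)\to(q_*,0)$ is a steady state. We say that $\Omega$ *settles uniformly* if the solutions starting in some neighborhood of $\Omega$ exist for all $t\ge0$ and satisfy $e(t)\to0$ uniformly over that neighborhood.

A *rest state* is a closed-loop equilibrium $(0,q_*,0,x_c^0)$. Linearize the controller there, and let $K(s)$ be the transfer matrix from $\tilde q$ to $u-g(q)$, with $\xi=s\tilde q$. The loop gain is

$$
T(s)=s^{-2}H_*^{-1/2}K(s)H_*^{-1/2}.
$$

The controller has *bandwidth at most $L$* if the eigenvalues of $\partial f_c/\partial x_c$ have modulus less than $L$ and $\|T(s)\|\le1$ for all complex $|s|\ge L$. Thus $L$ bounds both its poles and its crossover frequency. The controller *tolerates amplitude $\mu$* if, for some neighborhood $U$ of $(q_*,0,x_c^0)$, we have $e(t)\to0$ uniformly over initial states in $\{\|w\|\le\mu\}\times U$.

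**Problem 2.1.** Consider system (1).

- **Q1** Is there a controller that has a steady state through every value of $w$, and all of whose steady states settle uniformly?
- **Q2** How large an amplitude can be tolerated by a controller with a rest state and bandwidth at most $L$?

Q1 concerns only neighborhoods of motions with zero error. Singular configurations and multiple inverse-kinematic solutions therefore play no role in it.

### 2.3. Hidden disturbances

Define the hidden subspace and the geometric stiffness by

$$
\mathcal W=\{w:\Gamma_*^{\mathsf T}De^{St}w=0\ \text{for all }t\},\qquad
M(w)=\sum_{k=1}^n(D_2w)_k\nabla^2f_k(q_*).
$$

Both $\mathcal W$ and $\mathcal W^\perp$ are $S$-invariant, and $M(w)$ is symmetric. For $w\in\mathcal W$,

$$
\Gamma^{\mathsf T}(q)Dw=M(w)\tilde q+O(\|w\|\|\tilde q\|^2).\tag{3}
$$

Adding a hidden disturbance to a motion with $q\equiv q_*$ changes neither the arm trajectory nor the controller trajectory. Hence each steady state $\Omega$ generates the steady states

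$$
\Omega_\mu=\{(w+w',q_*,0,x_c):(w,q_*,0,x_c)\in\Omega,\ w'\in\mathcal W,\ \|w'\|\le\mu\}.
$$

We say that $\Omega$ *emits a burst* if there is a solution on $(-\infty,0]$, with $e(0)\ne0$, whose distance from some solution in $\Omega$ tends to zero as $t\to-\infty$. The two solutions have the same $w$-component, because $e^{St}$ is an isometry. Time shifts then give initial states arbitrarily close to $\Omega$ that produce the same nonzero error at arbitrarily late times. In particular, $\Omega$ does not settle uniformly.

## 3. Uniform settling

This section answers Q1. Suppose first that $M$ does not vanish on $\mathcal W$. Since $\mathcal W$ is a sum of invariant planes, there is $w_1\in\mathcal W$ such that $e^{St}w_1$ is periodic and $M(w_1)\ne0$.

Fix a controller and a solution in a steady state $\Omega$, and add the disturbance $\mu e^{St}w_1$. Linearize along the resulting solution without varying $w$. With $p=H_*^{1/2}\tilde q$, and with $z$ denoting the variation of $x_c$, we obtain

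$$
\dot p=v,\qquad \dot v=\mu N(t)p+R_1(t)X,\qquad \dot z=R_2(t)X,\tag{4}
$$

where $X=(p,v,z)$ and

$$
N(t)=H_*^{-1/2}M(e^{St}w_1)H_*^{-1/2}.
$$

The matrices $R_1,R_2$ are bounded and **do not depend on $\mu$**. We may therefore consider (4) for complex $\mu$. Its transition matrix $\Phi(t,\mu)$ from time zero is entire in $\mu$.

**Lemma 3.1.** *For every sufficiently large $\lambda$, there are $r\ge1$ and $c>0$ such that $\|\Phi(t,ir)\|\ge ce^{2\lambda t}$ for all $t\ge0$.*

*Proof.* By Rellich's theorem, a real-analytic symmetric matrix function on $\mathbb R$ has analytic eigenvalues $m_j(t)$ and analytic orthogonal eigenprojections (Kato, 1976, Section II.6). Apply this to $N$. Let $P(t)$ be the sum of the eigenprojections with $m_j\not\equiv0$, and let $m(t)$ be the minimum of $|m_j(t)|$ over those indices.

Except at isolated times, $P(t)$ projects onto the range of $N(t)$, and $m(t)$ is its least nonzero singular value. By continuity, $P$ and $m$ are periodic. The function $m$ has finitely many zeros per period.

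For $\mu=ir$, set

$$
a=Pp,\qquad b=\dot a,\qquad y=((I-P)p,(I-P)v,z),\qquad Y=(a,b,y).
$$

The norms $\|X\|$ and $\|Y\|$ are uniformly equivalent. Since $PN=NP=N$,

$$
\dot a=b,\qquad \dot b=irNa+O(\|Y\|),\qquad \dot y=O(\|Y\|),
$$

with constants independent of $r$. For a smooth periodic function $\gamma$ with $|\gamma|\le1$, define

$$
Q=\operatorname{Re}(a^*b)+\operatorname{Im}(a^*Nb)+\gamma\|a\|^2-\|y\|^2.
$$

The numbers $a^*Na$ and $b^*Nb$ are real. The first two terms of $Q$ therefore have derivatives $\|b\|^2$ and $r\|Na\|^2$, up to $O(\|a\|\|Y\|)$. Using $\|Na\|\ge m\|a\|$, we get

$$
\begin{aligned}
\dot Q-4\lambda Q\ge{}&\|b\|^2+(rm^2+\dot\gamma)\|a\|^2+4\lambda\|y\|^2\\
&-c_0(1+\lambda)\|a\|\|Y\|-c_0\|y\|\|Y\|,
\end{aligned}
$$

where $c_0$ is independent of $r,\lambda,\gamma$. By Young's inequality, the right side is nonnegative if

$$
4\lambda\ge c_0^2+1,\qquad rm^2+\dot\gamma\ge c_0^2(1+\lambda)^2+1.
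$$

Given $\lambda$ satisfying the first condition, choose $\gamma$ with $\dot\gamma>c_0^2(1+\lambda)^2+1$ at the zeros of $m$. The second condition then holds everywhere for large $r$.

Take $0\ne p(0)\in\operatorname{ran}P(0)$ and $z(0)=0$, and let $v(0)$ be a large positive multiple of $p(0)$. Then $Q(0)>0$ and $Q(t)\ge e^{4\lambda t}Q(0)$. Since $Q=O(\|X\|^2)$, the claim follows. ∎

Let $\varphi_t$ be the closed-loop flow and $\varphi_t'$ its Jacobian. For a steady state, define

$$
\Lambda(\Omega)=\lim_{t\to\infty}\frac1t\log\max_{x\in\Omega}\|\varphi_t'(x)\|.
$$

The limit exists by submultiplicativity and does not depend on the norm.

**Lemma 3.2.** *Let $b,\sigma,\lambda>0$. Suppose that, in some inner-product norm,*

$$
\|\Phi(t,\mu)\|\le e^{b(\sigma+\sqrt{|\mu|})t}\qquad(t\ge1,\ \mu\in\mathbb C),\tag{5}
$$

*and that $\limsup_{t\to\infty}t^{-1}\log\|\Phi(t,i\sigma^2)\|\ge2\lambda$. Then*

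$$
\Lambda(\Omega_{\mu_0\|w_1\|})\ge\lambda,\qquad\text{where }\ \mu_0=\sigma^2\max\{1,(3b\sigma/\lambda)^2\}.
$$

*Proof.* An entire function $\psi$ of order less than one satisfies the Poisson inequality

$$
\log|\psi(ir)|\le\frac1\pi\int_{\mathbb R}\frac{r\log^+|\psi(\mu)|}{r^2+\mu^2}\,d\mu\qquad(r>0);
$$

see Koosis (1988, Section III.E). Take $r=\sigma^2$ and $\psi(\mu)=a_1^*\Phi(t,\mu)a_2$, where the unit vectors $a_1,a_2$ attain the norm at $\mu=ir$. By (5), the region $|\mu|>\mu_0$ contributes at most

$$
\frac2\pi\int_{\mu_0}^\infty\frac{2b\sigma^2t}{\mu^{3/2}}\,d\mu=\frac{8b\sigma^2t}{\pi\sqrt{\mu_0}}\le\lambda t.
$$

Consequently,

$$
\log\|\Phi(t,i\sigma^2)\|\le\lambda t+\max_{-\mu_0\le\mu\le\mu_0}\log^+\|\Phi(t,\mu)\|.
$$

Up to a fixed change of coordinates, each matrix in this maximum is a block of $\varphi_t'$ at a point of $\Omega_{\mu_0\|w_1\|}$. ∎

The passage from linear growth to a nonzero regulation error is proved in the Appendix.

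**Lemma 3.3.** *Suppose that $f_c(\cdot,q_*,0)$ has Lipschitz constant $\ell$, in some norm, on a neighborhood of the $x_c$-projection of a steady state $\Omega$. If $\Lambda(\Omega)>4\ell/3$, then $\Omega$ emits a burst.*

For the converse we use the velocity-free controller of Wu et al. (2025), written for a general pair $(A,B)$:

$$
\begin{aligned}
\dot\zeta&=A\zeta-By,\qquad y=(q,e),\qquad \dot\chi=-h(\chi+hq),\\
u&=g(q)-k_pJ^{\mathsf T}(q)e-k_d(\chi+hq)+\Gamma^{\mathsf T}(q)B^{\mathsf T}(A\zeta-By).
\end{aligned}\tag{6}
$$

**Proposition 3.1.** *Under Assumption 2.1, the answer to Q1 is positive if and only if $M$ vanishes on $\mathcal W$. More precisely:*

*a) If $M$ does not vanish on $\mathcal W$, then for every controller (2) and every steady state $\Omega$, some $\Omega_\mu$ emits a burst.*

*b) If $M$ vanishes on $\mathcal W$, then (6) with $(A,B)=(S,D^{\mathsf T})$ and any $k_p,k_d,h>0$ solves Q1. Near each steady state, $(e,\xi)$ decays exponentially at a rate independent of that steady state.*

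*Proof.* a) All the sets $\Omega_\mu$ have the same $x_c$-projection, so one Lipschitz constant $\ell$ serves for all of them. Apply Lemma 3.1 with $\lambda>4\ell/3$, and put $\sigma=\sqrt r$.

Let $\varrho=\sigma+\sqrt{|\mu|}$. In the variables $(\varrho p,v,z)$, the coefficient matrix of (4) has norm $O(\varrho)$. Hence $\|\Phi(t,\mu)\|\le\varrho e^{O(\varrho)t}$, which gives (5). Lemmas 3.2 and 3.3 now yield a burst.

b) With $\bar\zeta=A\zeta-By+w$ and $\hat\xi=\chi+hq$, the closed loop becomes

$$
\begin{aligned}
\dot{\bar\zeta}&=A\bar\zeta-B\Gamma(q)\xi,\qquad \dot{\hat\xi}=h(\xi-\hat\xi),\qquad\dot q=\xi,\\
H(q)\dot\xi&=-C(q,\xi)\xi-k_pJ^{\mathsf T}(q)e-k_d\hat\xi+\Gamma^{\mathsf T}(q)B^{\mathsf T}\bar\zeta.
\end{aligned}\tag{7}
$$

The storage function of Wu et al. (2025),

$$
V=\tfrac12\|\bar\zeta\|^2+\tfrac{k_p}{2}\|e\|^2+\tfrac{k_d}{2h}\|\hat\xi\|^2+\tfrac12\xi^{\mathsf T}H(q)\xi,
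$$

satisfies $\dot V=-k_d\|\hat\xi\|^2$.

Since $A$ is invertible, the equilibrium $(\tilde q,\xi,\hat\xi,\bar\zeta)=0$ gives a steady state over every sphere $\|w\|=\text{const}$. On any steady state, boundedness in backward time forces $\hat\xi=0$, and then (7) gives $\bar\zeta\in\mathcal W$.

Write $\bar\zeta=\theta+\zeta_o$ with $\theta\in\mathcal W$ and $\zeta_o\in\mathcal W^\perp$, and put $Z=(\tilde q,\xi,\hat\xi,\zeta_o)$. By (3) and $M(\theta)=0$,

$$
\dot Z=\mathcal AZ+O(\|Z\|^2)
$$

uniformly for bounded $\theta$, where $\mathcal A$ is constant. The bound on $\theta$ is supplied by $\dot V\le0$.

It remains to show that $\mathcal A$ is Hurwitz. The quadratic part of $V$ in $Z$ is positive definite and has derivative $-k_d\|\hat\xi\|^2$ along $\dot Z=\mathcal AZ$. If $\hat\xi\equiv0$, then $\xi\equiv0$, $\tilde q$ is constant, and

$$
k_pJ_*^{\mathsf T}J_*\tilde q=\Gamma_*^{\mathsf T}De^{St}\zeta_o(0).
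$$

The right side has mean zero, so $\tilde q=0$. Then $\zeta_o(0)\in\mathcal W\cap\mathcal W^\perp=\{0\}$. LaSalle's principle completes the proof. ∎

## 4. Bandwidth and tolerable amplitude

We now turn to Q2. The estimate in Lemma 3.1 is inefficient near the times at which the stiffness changes sign. At a rest state, equation (4) is analytic in time, so we can pass around those times in the complex plane. This device is borrowed from the complex WKB method (Fedoryuk, 1993).

**Assumption 4.1.** There are $w_1\in\mathcal W$ and $\omega>0$ such that $M(e^{St}w_1)=\cos(\omega t)M(w_1)$. Moreover, the eigenvalues of $H_*^{-1}M(w_1)$ lie in $(-1,1]$ and include $1$.

Up to scaling $w_1$, the eigenvalue condition says only that the largest and smallest eigenvalues do not sum to zero.

We use the following standard cone estimate. For a diagonalizable $n\times n$ matrix $N$ with real spectrum and largest eigenvalue $1$, define

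$$
\mathcal M(Y_1,Y_2,Y_3)=(Y_2,NY_1,0),
$$

where $Y_3$ lies in any finite-dimensional inner-product space.

**Lemma 4.1.** *Let $\mathcal K\subset\mathbb C$ be compact. Suppose that $\operatorname{Re}\kappa>\operatorname{Re}(\kappa\nu)$ for all $\kappa\in\mathcal K$, whenever $\nu=0$ or $\nu\ne1$ is an eigenvalue of $\mathcal M$. There is $c>0$, depending only on $N$ and $\mathcal K$, with the following property. If a $C^1$ curve on $[0,\tau_1]$ satisfies*

$$
\|Y'-\kappa(\tau)\mathcal MY\|\le c\|Y\|,\qquad\kappa(\tau)\in\mathcal K,
$$

*and $Y(0)$ is within $c\|Y(0)\|$ of $\ker(\mathcal M-I)$, then on this interval*

$$
\min\{\|Y_1\|,\|Y_2\|\}\ge c\|Y\|,\qquad\|Y(\tau)\|\ge ce^{c\tau}\|Y(0)\|.
$$

*Proof.* The eigenvalue $1$ is semisimple, with eigenvectors $(a,a,0)$ where $Na=a$. Write $Y=Y_++Y_-$ for the corresponding spectral splitting. On the first two components, choose a Jordan basis with small off-diagonal entries and declare it orthonormal. In the resulting norm $|\cdot|$, there is $\beta>0$ such that, on $\mathcal K$,

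$$
\operatorname{Re}\kappa\ge2\beta,\qquad
\operatorname{Re}\langle Y_-,\kappa\mathcal MY_-\rangle\le(\operatorname{Re}\kappa-2\beta)|Y_-|^2.
$$

Choose $\vartheta\in(0,1]$ so small that $\|Y_1\|$ and $\|Y_2\|$ are comparable to $\|Y\|$ wherever $Q=\vartheta^2|Y_+|^2-|Y_-|^2$ is nonnegative. If $|Y'-\kappa\mathcal MY|\le\beta\vartheta^2|Y|$, then

$$
Q'\ge2(\operatorname{Re}\kappa-\beta)Q.
$$

For small $c$, the initial condition gives $Q(0)\ge\frac12\vartheta^2|Y(0)|^2$. Thus $Q(\tau)\ge e^{2\beta\tau}Q(0)$, and both conclusions follow. ∎

The next proposition is the main quantitative result.

**Proposition 4.1.** *Under Assumptions 2.1 and 4.1, there are $c_1,c_2,L_0>0$, depending only on the data in (1) and on $q_*$, such that the following hold for all $L\ge L_0$.*

*a) No controller (2) with a rest state and bandwidth at most $L$ tolerates amplitude $c_2L^2$, whatever its order.*

*b) Some velocity-free controller with a rest state and bandwidth at most $L$ tolerates amplitude $c_1L^2$.*

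*Proof.* a) Let $\Omega$ consist of the rest state, and take $L\ge\max\{1,\omega\}$.

*Step 1: a norm adapted to the controller.* Subtracting a constant matrix times $p$ from $z$ removes $v$ from the last equation of (4). The system becomes

$$
\dot p=v,\qquad \dot v=\mu\cos(\omega t)Np+K_1v+K_2p+Ez,\qquad \dot z=Fz+Gp,\tag{8}
$$

where $N=N(0)$ and $F=\partial f_c/\partial x_c$. For $|s|\ge L$,

$$
T(s)=\frac{K_1}{s}+\frac{K_2}{s^2}+\sum_{j\ge0}\frac{EF^jG}{s^{j+3}}.
$$

Cauchy's estimates give $\|K_1\|\le L$, $\|K_2\|\le L^2$ and $\|EF^jG\|\le L^{j+3}$. Define

$$
|z|^2=\sum_{j\ge0}(2L)^{-2j}\bigl(L^{-4}\|EF^jz\|^2+\varepsilon\|F^jz\|^2\bigr).
$$

The series converges because the spectral radius of $F$ is less than $L$. For small $\varepsilon>0$,

$$
|Fz|\le2L|z|,\qquad |Gp|\le2L\|p\|,\qquad \|Ez\|\le L^2|z|.\tag{9}
$$

We use this norm for $z$ in the rest of part a).

Let $\sigma\ge L$ and $\varrho=\sigma+\sqrt{|\mu|}$. In the variables $(p,v/\varrho,z)$, the coefficient matrix of (8) has norm at most an absolute constant times $\varrho$. Hence (5) holds with an absolute constant $b$.

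*Step 2: a path in complex time.* Put $\mu=i\sigma^2$. The solutions of (8) are entire in $t$. Follow them along

$$
\omega t=\gamma(\tau)=\tau+i\eta\sin\tau,\qquad\tau\ge0,
$$

where $\eta>0$ is small. On this path,

$$
i\cos\gamma=\sin\tau\,\sinh(\eta\sin\tau)+i\cos\tau\,\cosh(\eta\sin\tau).
$$

This function has nonnegative real part and never vanishes. Its principal square root $k(\tau)$ is therefore smooth, periodic and nonzero, with $|\arg k|\le\pi/4$. The function $\kappa=k\gamma'$ satisfies $|\arg\kappa|\le\pi/4+\eta$.

By Assumption 4.1, each eigenvalue $\nu\ne1$ of $\mathcal M$ is either real and less than $1$, or imaginary with $|\nu|<1$. Fix $\eta<\pi/4$ such that $|\nu|\tan(\pi/4+\eta)<1$ for all the imaginary ones. The range of $\kappa$ then satisfies the hypothesis of Lemma 4.1.

*Step 3: growth.* Set $Y=(p,v/(\sigma k),z)$. Differentiation with respect to $\tau$ gives

$$
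\frac\omega\sigma Y'-\kappa\mathcal MY=
\begin{bmatrix}
0\\[1mm]
\dfrac{\gamma'}\sigma K_1Y_2+\dfrac{\gamma'}{k\sigma^2}(K_2p+Ez)-\dfrac{\omega k'}{\sigma k}Y_2\\[3mm]
\dfrac{\gamma'}\sigma(Fz+Gp)
\end{bmatrix}.
$$

By (9) and $\omega\le L\le\sigma$, the right side is $O(L/\sigma)\|Y\|$, with a constant depending only on $\eta$.

Let $c$ be the constant of Lemma 4.1. Choose $\sigma=c_3L$, with $c_3\geq 1$ so large that this error is at most $c\|Y\|$ and $cc_3\ge4$. Start with $0\ne Y(0)\in\ker(\mathcal M-I)$, and apply the lemma in the time variable $\sigma\tau/\omega$. The path meets the real axis at $t=2\pi j/\omega$ for every integer $j\ge0$, so

$$
\limsup_{t\to\infty}\frac1t\log\|\Phi(t,i\sigma^2)\|\ge c\sigma.
$$

Lemma 3.2 with $\lambda=c\sigma/2$ gives

$$
\Lambda(\Omega_{c_2L^2})\ge2L,\qquad c_2=c_3^2\|w_1\|\max\{1,(6b/c)^2\}.
$$

None of these constants depends on the controller. Since $F$ has spectral radius less than $L$, the map $f_c(\cdot,q_*,0)$ has Lipschitz constant $L$ near $x_c^0$ in a suitable norm. By Lemma 3.3, $\Omega_{c_2L^2}$ emits a burst. This proves a).

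b) We use a routine high-gain construction. Let $P$ be the characteristic polynomial of $S$, of degree $m$. For $\ell\ge1$, put

$$
P_\ell(s)=\ell^{-m}P(\ell s),\qquad a(s)=s+m+3,\qquad b(s)=(s+1)^{m+3}-s^{m+2}a(s).
$$

The function $-b/(aP_\ell)$ is proper. Let $(F_\ell,G_\ell,E,K_0)$ consist of $n$ copies of its observer canonical realization of order $m+1$. As $\ell\to\infty$, we have $P_\ell\to s^m$, and these matrices converge. Consider

$$
\dot x_c=\ell(F_\ell x_c+G_\ell\tilde q),\qquad u=g(q)+\ell^2H_*(Ex_c+K_0\tilde q).
$$

Its poles are $O(\ell)$, and $T(\ell s)=-b(s)I/(s^2a(s)P_\ell(s))$. Its bandwidth is thus at most $c_4\ell$ for a constant $c_4$.

The polynomial $P_\ell(\ell^{-1}d/dt)$ annihilates $w(t)$. Hence there is a solution of $\dot{\bar x}_c=\ell F_\ell\bar x_c$ with

$$
E\bar x_c=-\ell^{-2}H_*^{-1}\Gamma_*^{\mathsf T}Dw.
$$

The observability matrices converge to an invertible matrix, so $\|\bar x_c\|=O(\ell^{-2}\|w\|)$. For $Z=(\tilde q,\xi/\ell,x_c-\bar x_c)$ with $\|Z\|\le1$, we obtain

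$$
\ell^{-1}\dot Z=\mathcal A_\infty Z+O\bigl(\|Z\|+\ell^{-1}+\ell^{-2}\|w\|\bigr)\|Z\|.
$$

The characteristic polynomial of $\mathcal A_\infty$ is $(s+1)^{n(m+3)}$. A quadratic Lyapunov function gives uniform exponential decay from a fixed ball, provided $\ell$ is large and $\ell^{-2}\|w\|$ is below a small constant. After reducing that constant, $Z(0)$ lies in this ball whenever $(\tilde q,\xi,x_c)(0)$ is small. Taking $\ell=L/c_4$ proves b). ∎

## 5. Small torques and the passivity-based regulator

The bursts above require a sufficiently large external load. Lossless internal models can supply such a load themselves.

Wu et al. (2025) use (6) with $A=\operatorname{diag}(A_1,A_2)$ and $B=\operatorname{diag}(B_1,B_2)$, where $A$ is skew-symmetric and nonsingular. In their error coordinates the closed loop is again (7). Define $\mathcal W_c$ and $M_c$ as in Section 2.3, with $(A,B^{\mathsf T})$ in place of $(S,D)$. Add an unmodelled torque $d_0(t)$ to the last equation of (7).

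**Proposition 5.1.** *Let Assumption 2.1 hold, let $A$ be skew-symmetric and nonsingular, and suppose that $M_c$ does not vanish on $\mathcal W_c$. There is $e_0>0$ with the following property. For all $k_p,k_d,h>0$ and $\varepsilon>0$, some $d_0\in C_c^\infty(0,\infty)$ with $\|d_0(t)\|+\|\dot d_0(t)\|\le\varepsilon$ drives (7) from the equilibrium $(\tilde q,\xi,\hat\xi,\bar\zeta)=0$ to a state with*

$$
\|e\|\ge e_0,\qquad\|\xi\|\ge1/\varepsilon.
$$

*Proof.* Let $\Pi$ be the orthogonal projection onto $\mathcal W_c$. For $a\in\mathbb R^n$, put

$$
\theta_0=\Pi B\begin{bmatrix}0\\f''(q_*)[a,a]\end{bmatrix}.
$$

Then $\theta^{\mathsf T}\theta_0=a^{\mathsf T}M_c(\theta)a$ for $\theta\in\mathcal W_c$, so we can choose $a$ with $\theta_0\ne0$.

The function $-\theta_0^{\mathsf T}e^{At}A\theta_0$ vanishes at zero and has derivative $\|A\theta_0\|^2>0$ there. For some $t_*>0$, the vector $\theta_1=-e^{At_*}A\theta_0$ therefore satisfies $a^{\mathsf T}M_c(\theta_1)a>0$. Scale $a$ so that $N=H_*^{-1}M_c(\theta_1)$ has largest eigenvalue $1$. These choices do not depend on the gains.

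Call a state *quiet* if $\tilde q=\xi=\hat\xi=0$ and $\bar\zeta\in\mathcal W_c$. With $d_0=0$, a quiet state remains quiet.

*Step 1: storing a load.* Fix $R>0$. We steer the equilibrium to a quiet state with $\|\bar\zeta-R\theta_1\|\le1$.

Starting from a quiet state, prescribe $\tilde q\in C_c^\infty(0,T_0)$. Integrate the equations for $\hat\xi$ and $\bar\zeta$, and define $d_0$ by the torque equation. Integration by parts gives

$$
\hat\xi(T_0)=-h^2e^{-hT_0}I_1,\qquad e^{-AT_0}\bar\zeta(T_0)=\bar\zeta(0)-AI_2,
$$

where

$$
I_1=\int_0^{T_0}e^{ht}\tilde q\,dt,\qquad
I_2=\int_0^{T_0}e^{-At}B\begin{bmatrix}\tilde q\\f(q_*+\tilde q)-x_d\end{bmatrix}dt.
$$

The linear part of $\tilde q\mapsto(I_1,I_2)$ has range $\mathbb R^n\times\mathcal W_c^\perp$. Indeed, $(a_1,\theta)$ annihilates this range exactly when $e^{ht}a_1+\Gamma_*^{\mathsf T}B^{\mathsf T}e^{At}\theta\equiv0$. This means $a_1=0$ and $\theta\in\mathcal W_c$.

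Choose a scalar $\psi\in C_c^\infty(0,T_0)$ with $\int\psi^2=2$ such that $\psi a$ lies in the kernel of the linear part. This imposes only finitely many linear conditions. Apply the implicit function theorem on a finite-dimensional complement of the kernel. For small $s$, it gives $\tilde q=s\psi a+O(s^2)$ with $I_1=0$ and $(I-\Pi)I_2=0$.

The final state is then quiet, $d_0$ has compact support in $(0,T_0)$, and

$$
I_2=\frac{s^2}2\int_0^{T_0}\psi^2e^{-At}\theta_0\,dt+O(s^3)=s^2\bigl(\theta_0+O(T_0)\bigr)+O(s^3).
$$

The constant in $O(T_0)$ is independent of $\psi$. The $C^1$ norm of $d_0$ is $O(s)$, uniformly for bounded $\bar\zeta(0)$.

Since $A$ is skew-symmetric, $e^{At}$ returns arbitrarily close to $I$ at arbitrarily large times. Repeat the pulse $\lfloor R/s^2\rfloor$ times on disjoint intervals starting at such times. Choose first $T_0$ and the return tolerance small, and then $s$. The torque obeys the required bound, and $e^{-At}\bar\zeta(t)$ ends within $1/2$ of $-RA\theta_0$. Waiting until $e^{At}$ is close enough to $e^{At_*}$ completes the step.

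*Step 2: releasing it.* Reset time to zero, write $\theta=\bar\zeta(0)$, and set

$$
\tau=\sqrt R\,t,\qquad Y_1=\tilde q,\qquad Y_2=\frac{\xi}{\sqrt R},\qquad
Y_3=\frac{(\hat\xi,\ \bar\zeta-e^{At}\theta)}{\sqrt R}.
$$

The first two components of $Y'=\mathcal MY+(0,H_*^{-1}\beta,0)$ are controllable from $\beta$. Choose $\beta\in C_c^\infty(0,1)$ that steers this system from zero to a nonzero vector of $\ker(\mathcal M-I)$. Apply $d_0(t)=R^{-1}\beta(\sqrt R\,t)$, whose $C^1$ norm tends to zero as $R\to\infty$.

For $\|Y\|\le1$ and $\tau\le R^{1/4}$, we have $R^{-1}e^{At}\theta=\theta_1+O(R^{-1/4})$. Equations (3) and (7) then give

$$
\bigl\|Y'-\mathcal MY-R^{-2}(0,H_*^{-1}\beta,0)\bigr\|\le\bigl(c_5\|Y\|+c_6R^{-1/4}\bigr)\|Y\|.
$$

The gains enter only $c_6$, because every term containing them has a factor $R^{-1/2}$ or $R^{-1}$. It follows that $R^2Y(1)$ converges to the chosen eigenvector.

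Let $c$ be given by Lemma 4.1 for $\mathcal K=\{1\}$. Choose $r_0\in(0,1]$ and $c_7>0$, independently of the gains, such that $c_5r_0\le c/2$ and $\|e\|\ge c_7\|\tilde q\|$ for $\|\tilde q\|\le r_0$.

For large $R$, the lemma applies from $\tau=1$ until $\|Y\|=r_0$. This value is reached by $\tau=O(\log R)<R^{1/4}$. At that moment,

$$
\|e\|\ge c_7cr_0=:e_0,\qquad\|\xi\|\ge cr_0\sqrt R.
$$

Taking $R$ large proves the proposition. ∎

This does not contradict the convergence theorem of Wu et al. (2025), since $d_0$ is not generated by their exosystem. It shows that, under the stated hypothesis, approximating a disturbance closely by the modelled sinusoids does not guarantee a small error.

## 6. Example

Consider a planar two-link arm with arbitrary inertia. Let $r_1,r_2\in\mathbb R^2$ be its link vectors at $q_*$, so that $f(q_*)=r_1+r_2$. They are linearly independent exactly when $J_*$ is nonsingular. For a force $F\in\mathbb R^2$,

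$$
\sum_{k=1}^2F_k\nabla^2f_k(q_*)=-\begin{bmatrix}F^{\mathsf T}(r_1+r_2)&F^{\mathsf T}r_2\\F^{\mathsf T}r_2&F^{\mathsf T}r_2\end{bmatrix}.
$$

Choose $F\perp r_2$ with $F^{\mathsf T}r_1<0$. The matrix is then positive semidefinite of rank one, and the disturbance

$$
d_2=F\cos\omega t,\qquad d_1=-J_*^{\mathsf T}F\cos\omega t\tag{10}
$$

is hidden.

Any exosystem that can generate (10) satisfies Assumption 4.1. This is the case whenever $\omega$ can occur in both channels with arbitrary amplitudes and phases. It is also the case for

$$
S=\begin{bmatrix}0&\omega\\-\omega&0\end{bmatrix},\qquad D_2=\begin{bmatrix}F&0\end{bmatrix},\qquad D_1=-J_*^{\mathsf T}D_2,
$$

which meets the distinct-eigenvalue assumption of Wu et al. (2025). For these exosystems, at every nonsingular target, Q1 has a negative answer and the optimal amplitude in Q2 is of order $L^2$.

If each internal model contains an oscillator of frequency $\omega$ for every coordinate, the models can generate (10), and Proposition 5.1 applies. The simulation in Wu et al. (2025) instead uses disjoint frequency sets. In that case their Lemma 3.1 gives $\mathcal W_c=\{0\}$, and the argument for Proposition 3.1 b) shows that the equilibrium of (7) is locally exponentially stable.

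## 7. Conclusions

At a nonsingular target, asymptotic rejection of sinusoids of arbitrary amplitude can be strengthened to uniform settling near all steady states exactly when the hidden disturbances produce no geometric stiffness. Under Assumption 4.1, uniform rejection from near rest up to a large amplitude $\mu$ requires bandwidth of order $\sqrt\mu$. Measuring velocity does not improve this order.

The lower bounds do not cover nonsmooth feedback or unbounded time-varying gains, and the size of the bursts in Sections 3 and 4 may depend on the controller. It remains open whether the quadratic law holds whenever $M$ does not vanish on $\mathcal W$, and whether it has an analogue for controllers without a rest state.

## A. Appendix: Proof of Lemma 3.3

We adapt the usual argument for instability by linearization (Henry, 1981, Section 5.1) to a compact invariant set. Write $\Lambda=\Lambda(\Omega)>0$ and $\alpha=3\Lambda/4$. By submultiplicativity, there is $c_0$ such that

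$$
e^{\Lambda t}\le\max_{x\in\Omega}\|\varphi_t'(x)\|\le c_0e^{5\Lambda t/4}\qquad(t\ge0).
$$

1) For each integer $k\ge1$, choose $x_k\in\Omega$ and a unit vector $v_k$ with $\|\varphi_k'(x_k)v_k\|\ge e^{\Lambda k}$. Let $t_k$ maximize $e^{-\alpha t}\|\varphi_t'(x_k)v_k\|$ on $[0,k]$. The maximum is at least $e^{\Lambda k/4}$, so $t_k\to\infty$. Given a small $\delta>0$, rescale $\varphi_t'(x_k)v_k$ to a variational solution $V_k$ with

$$
\|V_k(t_k)\|=\delta,\qquad\|V_k(t)\|\le\delta e^{-\alpha(t_k-t)}\quad(0\le t\le t_k).
$$

2) Put $\Delta_k(t)=\varphi_t(x_k+V_k(0))-\varphi_t(x_k)$. As long as $t\le t_k$ and $\|\Delta_k(s)\|\le2\delta e^{-\alpha(t_k-s)}$ on $[0,t]$, Taylor's formula and variation of constants give

$$
\|\Delta_k(t)-V_k(t)\|\le c'\delta^2\int_0^te^{5\Lambda(t-s)/4}e^{-2\alpha(t_k-s)}ds\le c''\delta^2e^{-2\alpha(t_k-t)}.
$$

Here we used $2\alpha>5\Lambda/4$, and the constants do not depend on $k$ or $\delta$. If $c''\delta\le1/2$, the assumed bound improves strictly. It therefore holds on all of $[0,t_k]$, and $\|\Delta_k(t_k)\|\ge\delta/2$.

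3) Shift time by $t_k$ and pass to a locally uniformly convergent subsequence. We obtain solutions $X$ and $X^0$ on $(-\infty,0]$, with $X^0$ in $\Omega$, such that

$$
X(0)\ne X^0(0),\qquad\|X(t)-X^0(t)\|\le2\delta e^{\alpha t}.
$$

Their $w$-components agree because $e^{St}$ is an isometry.

Suppose that $e\equiv0$ along $X$. For small $\delta$, local invertibility of $f$ gives $q\equiv q_*$ and $\xi\equiv0$. Both controller components then solve $\dot x_c=f_c(x_c,q_*,0)$. By Gronwall's inequality, their distance at time zero is $O(e^{(\ell-\alpha)|t|})$ for every $t<0$. Since $\alpha>\ell$, this distance is zero, contradicting $X(0)\ne X^0(0)$.

Thus $e(t_0)\ne0$ for some $t_0\le0$. Shifting $t_0$ to zero gives a burst. ∎
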